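\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\theMC}{(MC)$^2$MKP}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimal Cost Schedules and Multiple-Choice Knapsack in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pilla modeled the energy-minimal distribution of training work in Federated Learning as a multiple-choice knapsack problem and solved it by dynamic programming.
With $n$ classes, $N$ items and capacity $T$, this takes $O(NT)$ time, or $O(nT^2)$ in the worst case.
We give two exact algorithms that compute the optimum for every capacity up to $T$.
Suppose that $(\min,+)$-convolution of length $m$ takes $\Ot(m^\rho)$ time.
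The first algorithm is deterministic and runs in $\Ot(N+T^{\rho+\eps}\min\{n,T\}^{2-\rho})$ time.
The second is randomized and runs in $\Ot(N+T^{3/2+1/(6-2\rho)+\eps})$ time.
For polynomially bounded integer costs and the known exponent $\rho=1.834$, this is $\Ot(N+T^{1.929})$: near-linear in the input and truly subquadratic in the capacity, for any number of classes.
\end{abstract}

\section{Introduction}\label{sec:intro}

A round of Federated Learning~(FL) divides $T$ identical tasks among $n$ devices.
The energy a device spends can be an arbitrary function of the number of tasks it receives.
Pilla~\cite{pilla} called the search for the cheapest division the Minimal Cost FL Schedule problem.
He generalized it to the Multiple-Choice Minimum-Cost Maximal Knapsack Packing Problem, or \theMC.
His main theorem solves the latter with a dynamic program that takes $O(NT)$ time for $N$ items.
For scheduling, this is $O(nT^2)$.

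The dynamic program performs one $(\min,+)$-convolution per class.
Convolution can now be done in time $\Ot(T^\rho)$ with $\rho<2$, which gives $\Ot(nT^\rho)$ but leaves the factor $n$ in place.
For 0-1 Knapsack, this factor is removed by treating light and heavy items separately~\cite{cygan}.
That method does not carry over, because \textbf{a heavy item and a light item of one class exclude each other}.

In this paper, \textbf{we solve both problems in time near-linear in $N$ and truly subquadratic in $T$}.
Our contributions hold for every fixed $\eps>0$:

\begin{itemize}
\item[$\star$] A deterministic algorithm with running time $\Ot(N+T^{\rho+\eps}\min\{n,T\}^{2-\rho})$ (Theorem~\ref{thm:det}). With naive convolution, it accepts real costs and takes $O(N+T^{2+\eps})$ operations.
\item[$\star$] A randomized algorithm with running time $\Ot(N+T^{3/2+1/(6-2\rho)+\eps})$ (Theorem~\ref{thm:rand}). The exponent is below $2$ whenever $\rho<2$, and $\rho=1.834$ gives $\Ot(N+T^{1.929})$.
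\end{itemize}

Section~\ref{sec:rw} reviews earlier work, and Section~\ref{sec:problem} states the problem.
Section~\ref{sec:scheme} describes a recursion common to both algorithms.
Sections~\ref{sec:det} and~\ref{sec:rand} give the algorithms, and Section~\ref{sec:end} compares the bounds.

\section{Related Work}\label{sec:rw}

\subsection{Multiple-Choice Knapsack}

Pilla's algorithm adapts the classical dynamic program for Multiple-Choice Knapsack~\cite{dw}.
Recent improvements use the largest weight range $w$ within a class as their parameter.
Pawlewicz~\cite{paw} gives a deterministic $O(N+w^4)$ algorithm.
With randomization, Zhou~\cite{zhou1} obtains $\Ot(N+w^{3.5})$, and Vaughn~\cite{vaughn} obtains $\Ot(N+w^2\min\{n,w\})$.
These are the results closest to ours.
They are preferable when $w$ is much smaller than $T$.
When one device can take a constant fraction of the workload, however, $w=\Theta(T)$ and the best of them is $\Ot(N+T^2\min\{n,T\})$.

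\subsection{Knapsack and Convolution}

Cygan et al.~\cite{cygan} reduce 0-1 Knapsack with capacity $T$ to convolution of length $O(T)$, and Chan~\cite{chan} makes the reduction deterministic.
Truly subquadratic convolution follows from the work of Alman and Vassilevska Williams~\cite{av}; see also~\cite{cimy}.
Zhou~\cite{zhou2} and Chen et al.~\cite{clmz} transfer this progress to bounded knapsack and to integer programs with a fixed number of rows.
Their results do not cover one choice constraint per class.

\subsection{Origins of the Techniques}

Our recursion uses Bringmann's two-level color coding~\cite{bringmann}.
We apply it to classes and exempt one class from each budget.
Vaughn~\cite{vaughn} also groups classes at random.
The idea of choosing a partition from previously computed solutions is Chan's~\cite{chan}.
We obtain these solutions from a Kautz--Singleton set system~\cite{ks}, and we choose the partition by conditional expectations~\cite{rag}.

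Lemma~\ref{lem:prox} adapts a known proximity argument~\cite{prw,paw}.
Algorithm~\ref{alg:label} is modeled on searching monotone matrices~\cite{smawk} within residue classes~\cite{kp,prw}.
Lemma~\ref{lem:exchange} combines the sunflower argument of Erd\H{o}s and S\'ark\"ozy~\cite{es} with the almost divisors used for dense subset sums~\cite{gm,bw}.
Lattices that withstand deletions also appear in~\cite{zhou2,clmz}.

\section{Definition of the Problem}\label{sec:problem}

\begin{definition}[All-Capacities Multiple-Choice Knapsack]
The input is a capacity $T$ and a set $V$ of $n$ classes that hold $N$ items in total.
Each item has a nonnegative integer weight and a cost.
For every $t\in\{0,\dots,T\}$, compute the least cost $Z(t)$ of choosing one item per class with total weight exactly $t$.
If there is no such choice, $Z(t)=\infty$.
\end{definition}

The array $Z$ is the last row of Pilla's dynamic program, and \theMC{} asks for its last finite entry.
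In the scheduling problem, each device is a class with one item per admissible workload, and the answer is $Z(T)$.

In each class, keep only the cheapest item of each weight.
Subtract the weight and cost of the lightest item from all items of that class, and reduce $T$ accordingly.
A negative capacity means infeasibility.
Otherwise, class $i$ becomes a function $f_i$ on $\{0,\dots,T\}$, with $f_i(0)=0$ and value $\infty$ at missing weights.
An \textbf{assignment} is a vector $x$ with all $f_i(x_i)$ finite.
It is \textbf{optimal} if no assignment of the same total weight is cheaper.
For any vector $v$ and $W\subseteq V$, write $v(W)=\sum_{i\in W}v_i$.

Unless stated otherwise, costs are integers of magnitude $(N+T)^{O(1)}$.
Longer costs multiply our bounds by a polynomial in their bit length.
The notation $\Ot$ hides powers of $\log(N+T)$, whose degree may depend on $\eps$.

\begin{definition}[Convolution Exponent]
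The convolution of two arrays is $(G\star G')(z)=\min_k(G(k)+G'(z-k))$.
A number $\rho\in[1,2]$ is a convolution exponent if a deterministic algorithm computes $G\star G'$, for arrays of length $m$ with $b$-bit integer entries, in time $m^\rho(b+\log m)^{O(1)}$.
\end{definition}

Infinite entries can be replaced by large numbers, and minimizing indices can be carried in low-order bits.
Naive evaluation gives $\rho=2$.
An algorithm of Liu gives $\rho=1.834$, as recorded in~\cite[Section~1.1 and Lemma~3.9]{zhou2}.
We use this value only to evaluate our bounds numerically.

\begin{lemma}\label{lem:prune}
In $O(N+T)$ time, and without changing $Z$, we can ensure that $n\le T^2$ and that at most $T\min\{n,T\}$ items have positive weight.
\end{lemma}
\begin{proof}
Keep the $T$ cheapest items of each positive weight, using linear-time selection.
Delete the classes left with only weight zero.
Suppose an assignment of weight at most $T$ uses a discarded item.
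At most $T-1$ other classes have positive weight in it.
Hence one of the $T$ kept items of the same weight lies in a class set to zero, and it can replace the discarded item at no extra cost.
Repeat until no discarded item is used.
\end{proof}

We always apply Lemma~\ref{lem:prune} first and number the classes $0,\dots,n-1$.
Fix a constant $\eta\in(0,1/10]$, to be chosen small in terms of $\eps$, and put
\[
L=\lceil\log_2T\rceil,\qquad g=\lceil T^\eta\rceil .
\]
We assume that $T$ exceeds a suitable constant.
Otherwise the pruned instance has constant size.

\subsection{Problem Example}

Take two classes with weights $0,1,5$.
Let their costs be $0,1,6$ and $0,4,7$.
The optimum for $t=5$ is $(5,0)$, while the optimum for $t=6$ is $(1,5)$.
The second uses the dearer item of weight $5$, because the cheaper one would displace a useful light item.
Light and heavy items therefore cannot be optimized separately.

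\section{A Recursion with One Exempt Class}\label{sec:scheme}

A \textbf{table} for $W\subseteq V$ is an array $G$ on $\{0,\dots,T\}$ in which each finite entry $G(z)$ is the cost of an assignment on $W$ of weight $z$.
We store the finite entries, with pointers from which their assignments can be recovered, and write $|G|$ for their number.
The table \textbf{captures} $x$ if
\[
G(x(W))\le\sum_{i\in W}f_i(x_i).
\]

For the analysis, we fix one optimal assignment for each feasible weight $t\le T$ and call these the \textbf{targets}.
The recursion has three parameters: a number $\beta\ge1$, a power $B_0\ge\beta$ of $g$, and an integer $c\ge 2$.
We put $K=cg$.
Each target $x$ will be given a \textbf{load} vector $\ell$, unknown to the algorithm, such that
\begin{equation}\label{eq:load}
\ell\ge x,\quad \ell(V)\le B_0,\quad \ell_i\ge\beta\text{ if }x_i>0 .
\end{equation}

\begin{definition}[Light Targets and Balanced Partitions]
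A target is $B$-light on $W$ if its load on $W$ is at most $B$ after the removal of at most one class, called exempt.
A partition of $W$ into $K$ buckets is balanced for budget $B$ if, for every target that is $B$-light on $W$ and every bucket $Q$,
\[
\sum_{i\in Q}\min\{\ell_i,B/K\}\le cB/K=B/g .
\]
\end{definition}

A target that is $B$-light on $W$ satisfies
\begin{equation}\label{eq:trunc}
\sum_{i\in W}\min\{\ell_i,B/K\}\le2B .
\end{equation}

Algorithm~\ref{alg:table} is started as $\textsc{Table}(V,B_0)$.
Later sections explain how its partitions are chosen.

\begin{algorithm}[h]
\caption{$\textsc{Table}(W,B)$.}\label{alg:table}
\begin{algorithmic}[1]
\Require Set of classes $W$, budget $B$.
\Ensure A table for $W$.
\If{$B<\beta$ or $W=\emptyset$}
\State \textbf{return} $z\mapsto\min_{i\in W}f_i(z)$, with value $0$ at $z=0$
\EndIf
\State Partition $W$ into $K$ buckets
\ForAll{buckets $Q$, primes $\pi$ among the first $c^2L$ primes, and residues $r$ modulo $\pi$}
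\State $Q_{\pi,r}\gets\{i\in Q: i\equiv r\pmod\pi\}$ \Comment{\textit{A cell.}}
\State $G_{Q,\pi,r}\gets\textsc{Table}(Q_{\pi,r},B/g)$
\EndFor
\State \textbf{return} the merge of the tables $G_{Q,\pi,r}$
\end{algorithmic}
\end{algorithm}

The default merge is the \textbf{dense merge}.
Let $G|_B$ be the restriction of $G$ to weights at most $B$.
For tables of disjoint sets, define
\[
G\odot G'=\min\{G\star(G'|_B),\ (G|_B)\star G'\},
\]
truncated at weight $T$.
For each $Q$ and $\pi$, combine the tables of the $\pi$ cells with $\odot$.
Take the entrywise minimum over $\pi$ to get a table for $Q$.
Then combine the $K$ bucket tables with $\odot$.

A call has at most $g\kappa$ children, where $\kappa=(cL)^{O(1)}$, and each class enters at most $\kappa$ of them.
We will have $B_0\le T^2$, so the depth is $O(1/\eta)$.
Hence, for some
\begin{equation}\label{eq:gamma}
\Gamma=(cL)^{O(1/\eta)},
\end{equation}
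at most $\Gamma B_0/B$ calls have budget $B$, and each class lies in at most $\Gamma$ of them.

One operation $\odot$ takes $\Ot(TB^{\rho-1})$ time, by cutting the long array into segments as long as the short one.
Thus all dense merges at budget $B$ together take time
\begin{equation}\label{eq:dense}
\Ot(g\Gamma B_0\,T B^{\rho-2}).
\end{equation}

\subsection{Proof of optimality}

Call a merge \textbf{valid} if it always returns a table for $W$, and this table captures every target $x$ with the following two properties:
\begin{itemize}
\item[(a)] $x$ is $B$-light on $W$;
\item[(b)] each bucket $Q$ has a prime $\pi$ for which all tables $G_{Q,\pi,r}$ capture $x$.
\end{itemize}

\begin{lemma}\label{lem:dense}
The dense merge is valid.
\end{lemma}
\begin{proof}
Every finite output joins assignments on disjoint sets, so the result is a table.
Of any two disjoint subsets of $W$, one avoids the exempt class, and $x$ has weight at most $B$ on it.
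So if the tables of both subsets capture $x$, then their $\odot$-product does too.
Apply this first to the cells given by~(b), and then to the buckets.
\end{proof}

\begin{lemma}\label{lem:split}
If $x$ is $B$-light on $W$ and the partition is balanced, then each bucket $Q$ has a prime $\pi$ for which $x$ is $(B/g)$-light on all cells $Q_{\pi,r}$.
\end{lemma}
\begin{proof}
At most $c$ classes of $Q$ have load above $B/K$, and the others have total load at most $B/g$.
The difference of two class numbers is below $T^2$, so it has at most $2L$ prime divisors.
At most $c(c-1)L$ primes therefore put two of these $c$ classes in one cell.
Any other prime among the first $c^2L$ has the required property.
\end{proof}

\begin{theorem}\label{thm:scheme}
If all partitions are balanced and all merges are valid, then $\textsc{Table}(V,B_0)$ returns $Z$.
\end{theorem}
\begin{proof}
We show by induction that $\textsc{Table}(W,B)$ captures every target $x$ that is $B$-light on $W$.
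This is clear for $W=\emptyset$.
If $B<\beta$, then by~\eqref{eq:load} only the exempt class can have positive weight, so the returned table captures $x$.
Otherwise, Lemma~\ref{lem:split} and the induction hypothesis give~(b), and the merge captures $x$.

Every target is $B_0$-light on $V$, so the final table is at most $Z$.
Its finite entries are costs of assignments, so it is also at least $Z$.
\end{proof}

\section{A Deterministic Solution}\label{sec:det}

Balanced partitions depend on the targets, which are not yet known.
We therefore first solve smaller instances whose solutions cover the targets.

Let $q$ be a prime in $[T^{\eta^2},2T^{\eta^2}]$ and let $d=\lceil2/\eta^2\rceil$, so that $n\le q^d$.
Read the base-$q$ digits of $i$ as the coefficients of a polynomial $P_i$ of degree below $d$ over $\mathbb F_q$, with the last digit as constant term.
For $\alpha,\omega\in\mathbb F_q$, put
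\[
V_{\alpha,\omega}=\{i\in V:P_i(\alpha)=\omega\}.
\]
Each such set has at most $\lceil n/q\rceil$ classes, because the other digits of a member determine its last digit.

\begin{algorithm}[h]
\caption{$\textsc{Solve}(V,T)$.}\label{alg:det}
\begin{algorithmic}[1]
\Require Set of classes $V$, capacity $T$.
\Ensure $Z$ and an optimal assignment for each finite entry, listed by its nonzero coordinates.
\State Apply Lemma~\ref{lem:prune}
\If{$T$ is below a fixed constant or $n<q$}
\State Convolve the classes one by one and \textbf{return}
\EndIf
\State Call $\textsc{Solve}(V_{\alpha,\omega},\lfloor dT/q\rfloor)$ for all $\alpha,\omega$
\State $\mathcal Y\gets$ all returned assignments, extended by zeros
\State Run $\textsc{Table}(V,B_0)$ with dense merges and the partitions of Lemma~\ref{lem:balance}
\State \textbf{return} the table and its assignments
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:det} we take $\beta=T/\min\{n,T\}$ and $c=3q^2L$.
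We let $B_0$ be the least power of $g$ that is at least $2(q^2+1)T$.

\subsection{Proof of optimality and running time}

Lemma~\ref{lem:cover} selects the targets, and Lemma~\ref{lem:balance} balances their loads.
Neither requires optimal assignments to be unique.

\begin{lemma}\label{lem:cover}
Every feasible $t\le T$ has an optimal assignment $x$, a set $H$ of fewer than $q$ classes, and a set $\mathcal Y_x\subseteq\mathcal Y$ of at most $q^2$ vectors such that each $i\notin H$ has $x_i=y_i$ for some $y\in\mathcal Y_x$.
\end{lemma}
\begin{proof}
Start with any optimal $x$ of weight $t$ and with all classes unmarked.
Suppose some unmarked class $i$ has $x_i\le T/q$.
Every other class lies in at most $d-1$ of the $q$ sets $V_{\alpha,P_i(\alpha)}$.
So $x$ has weight at most $T/q+(d-1)T/q=dT/q$ on one of these sets.
On that set, replace $x$ by the assignment of the same weight returned by its recursive call, and mark all its classes.
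The new $x$ is still optimal.

Repeat while possible.
No set is used twice, since all its classes are marked after one use.
At the end, each marked class has the value given by the last replacement that involved it.
Each unmarked class has $x_i>T/q$, so there are fewer than $q$ of them.
\end{proof}

Take these assignments as the targets.
For an assignment $y$ of weight at most $T$, put $\hat y_i=y_i+\beta$ if $y_i>0$, and $\hat y_i=0$ otherwise.
It has at most $\min\{n,T\}$ nonzero coordinates, so $\hat y(V)\le2T$.
The load
\[
\ell=\widehat{x|_H}+\sum_{y\in\mathcal Y_x}\hat y
\]
therefore satisfies~\eqref{eq:load}.

\begin{lemma}\label{lem:balance}
A balanced partition of $W$ can be found deterministically in time $\Ot(K(|W|+M))$, where $M$ counts the pairs $(y,i)\in\mathcal Y\times W$ with $y_i>0$.
\end{lemma}
\begin{proof}
Put $v^y_i=\min\{1,\hat y_iK/B\}$.
Consider only those $y$ with $0<v^y(W)\le2K$.
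Place the classes in buckets one at a time.
With $R$ denoting the set of unplaced classes, let
\[
\Phi=\sum_{y}\sum_{Q}\ \prod_{i\in Q}(1+v^y_i)\prod_{i\in R}(1+v^y_i/K).
\]
Initially $\Phi\le e^2K|\mathcal Y|\le T^2/2$.
Placing the next class uniformly at random leaves the expectation of $\Phi$ unchanged, so the best placement does not increase it.
Finding that placement for class $i$ takes $O(K)$ operations for each $y$ with $y_i>0$.
Keeping the terms to sufficiently many $O(\log T)$ bits lets $\Phi$ at most double overall.

Since $2^v\le1+v$ on $[0,1]$, at the end $v^y(Q)\le\log_2\Phi\le2L$ for every bucket and every $y$ considered.
If $x$ is $B$-light on $W$, then~\eqref{eq:trunc} gives $v^y(W)\le2K$ for all $y\in\mathcal Y_x$.
Truncation is subadditive, so
\[
\sum_{i\in Q}\min\{\ell_i,B/K\}\le(q+2Lq^2)B/K\le cB/K .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:det}
Let $\rho$ be a convolution exponent and fix $\eps>0$.
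Algorithm~\ref{alg:det} deterministically computes $Z$, with an optimal assignment for each finite entry, in time
\[
\Ot\big(N+T^{\rho+\eps}\min\{n,T\}^{2-\rho}\big).
\]
With naive convolution, it works for real costs and takes $O(N+T^{2+\eps})$ operations.
\end{theorem}
\begin{proof}
Correctness follows by induction on $T$ from Lemmas~\ref{lem:dense}, \ref{lem:cover} and~\ref{lem:balance} and Theorem~\ref{thm:scheme}.

Write $\phi(n,T)=T^\rho\min\{n,T\}^{2-\rho}=T^2\beta^{\rho-2}$.
By~\eqref{eq:gamma}, $\Gamma=T^{O(\eta)}$, with an absolute constant in the exponent.
Merges occur only at budgets $B\ge\beta$, so by~\eqref{eq:dense} they take $\Ot(T^{O(\eta)}\phi)$ time.

The pruned input has size $O(T^2/\beta)$, and $\mathcal Y$ has $O(q^2T^2/\beta)$ nonzero coordinates.
Algorithm~\ref{alg:table} creates $T^{1+O(\eta)}/\beta$ tables, and recovering one assignment visits each at most once.
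Preparing and pruning the smaller instances, choosing the partitions, building the leaf tables and recovering all assignments thus take $\Ot(T^{2+O(\eta)}/\beta)$ time.
Since $T^2/\beta\le\phi$, for small $\eta$ all work outside the recursive calls to \textsc{Solve} is at most $CT^\eps\phi$.
Here $C$ absorbs the polynomial factor in the bit length.
The base cases satisfy the same bound.

Outside the base cases, $n\ge q$, so $\lceil n/q\rceil\le dn/q$.
The function $\phi$ is nondecreasing and homogeneous of degree two.
Assume inductively the total bound $2CT^\eps\phi$ for pruned instances.
The $q^2$ recursive calls then take at most
\[
q^2\cdot2C(dT/q)^\eps(d/q)^2\phi=2d^{2+\eps}q^{-\eps}\,CT^\eps\phi ,
\]
which is at most $CT^\eps\phi$ for large $T$.
This completes the induction.
Finally, with naive convolution, costs are only added, subtracted and compared.
\end{proof}

\section{A Subquadratic Solution for Any Number of Classes}\label{sec:rand}

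By~\eqref{eq:dense}, fast convolution saves little at small budgets.
We replace the dense merge at all budgets below a threshold $s$.
There, a light target follows a greedy solution outside its exempt class.
We determine which greedy solutions can accompany each table entry and try only those.

Put
\[
h=\lceil\sqrt T\rceil,\quad s=\lceil T^{1/(6-2\rho)}\rceil,\quad \theta=\sqrt T/s,\quad \Lambda=16L^2hs .
\]
Note that $s\le h$ and $1/2\le\theta\le T^{1/4}$.

\subsection{Additional Definitions and Notation}\label{sec:defs}

\textbf{Unique optima.}
The isolation lemma~\cite{mvv} states that, if $m$ elements get independent uniform values in $\{1,\dots,R\}$, then any fixed nonempty family of subsets has a unique member of minimum value with probability at least $1-m/R$.
Take $R=8T^3$.
Multiply all costs by $TR+1$ and add such a value to each item of positive weight.
An assignment of weight at most $T$ gains at most $TR$, so its original cost is recovered by integer division.
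With probability at least $3/4$, every feasible $t\le T$ now has a unique optimal assignment.
In the correctness proof we assume this event and take these assignments as the targets.

\textbf{Steps and greedy solutions.}
For each class $i$, form the lower convex hull of the finite points $(k,f_i(k))$ with $k\le h$.
Its edges are the \textbf{steps} owned by $i$.
The \textbf{length} of a step is its horizontal extent.
Sort all steps by nondecreasing slope, keeping the steps of each class in order.
Let $b^p_i$ be the total length of the steps of $i$ among the first $p$.
This is the weight of a hull vertex, so $b^p$ is an assignment.

Let $P$ be the largest index with $b^P(V)\le2T$, and put $u=b^P$.
The algorithm keeps only the first $P$ steps.

\textbf{Pieces.}
Fix a budget $B$ with $1\le B<s$.
All the following notions depend on $B$.
A class $i$ and its steps are \textbf{narrow} if $u_i\le B$.
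Cut the sorted list of kept narrow steps into consecutive \textbf{pieces} $1,\dots,J$, closing a piece as soon as its total length reaches $\Lambda$.
Each piece $j<J$ has total length in $[\Lambda,2\Lambda)$.
The last piece is shorter than $\Lambda$ and may be empty.
We have
\begin{equation}\label{eq:J}
J\le2T/\Lambda+1\le3\theta .
\end{equation}

Let $j_B(p)$ be the first piece that is not contained in the first $p$ steps, or $J$ if there is none.
For $j<J$, let $\lambda_j$ be the largest slope in piece $j$.
Call an integer $k\in[1,B]$ an \textbf{almost divisor} of this piece if at most $8Lh$ classes own a step in it whose length is not divisible by $k$.
Let $a_j$ be the least common multiple of its almost divisors.
Lemma~\ref{lem:modulus} shows that $a_j\le B$.
Testing every $k$ gives all the $a_j$ in $\Ot(TB)$ time.

\subsection{The Sparse Merge}

Given a table $G$, Algorithm~\ref{alg:label} labels each finite entry with some pieces.
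It is started with the set $S$ of all weights where $G$ is finite and with the interval $[1,J]$.
For a weight used by a target, the labels will include the piece in which the target's greedy solution stops.

\begin{algorithm}[h]
\caption{$\textsc{Label}(S,l,r)$.}\label{alg:label}
\begin{algorithmic}[1]
\Require Set of weights $S$, interval of pieces $[l,r]$.
\Ensure Labels for the weights in $S$.
\If{$r-l\le2$}
\State Give each $z\in S$ the labels $l,\dots,r$ and \textbf{return}
\EndIf
\State $j\gets\lfloor(l+r)/2\rfloor$
\State Give each $z\in S$ the labels $j$ and $j+1$
\State Group $S$ by the pair $(\lfloor2z/\Lambda\rfloor,\ z\bmod a_ja_{j+1})$
\State In each group, choose one minimizer of $G(z)-\lambda_jz$
\State Write $z^\circ$ for the minimizer in the group of $z$
\State $\textsc{Label}(\{z\in S:z<z^\circ+LB^2\},\,l,\,j-1)$
\State $\textsc{Label}(\{z\in S:z>z^\circ-LB^2\},\,j+2,\,r)$
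\end{algorithmic}
\end{algorithm}

When $r-l\ge3$ we have $l+1\le j\le r-2$, so both $a_j$ and $a_{j+1}$ are defined.
Algorithm~\ref{alg:sparse} uses the labels to extend entries of a single cell to all of $W$.

\begin{algorithm}[h]
\caption{Sparse merge for $W$ at budget $B$.}\label{alg:sparse}
\begin{algorithmic}[1]
\Require The tables of all cells of $W$.
\Ensure A table for $W$.
\ForAll{cells $W'$, with table $G$}
\State Label $G$ with Algorithm~\ref{alg:label}
\State List the narrow steps of $W\setminus W'$ in order, with prefix sums of their lengths and cost increments
\ForAll{weights $z$, labels $j$ of $z$, and integers $0\le\nu\le B\Lambda/T$}
\State Take the listed steps in pieces before $j$ and the first $\nu$ listed steps in piece $j$, if these exist
\State Record the weight and cost obtained by adding this prefix to $(z,G(z))$
\EndFor
\EndFor
\State \textbf{return} the least recorded cost for each weight up to $T$
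\end{algorithmic}
\end{algorithm}

The complete algorithm perturbs the costs, builds the steps and pieces, and runs $\textsc{Table}(V,B_0)$.
Its parameters are $\beta=1$, $c=5L$, and the least power $B_0$ of $g$ that is at least $(9+2L)T$.
Every partition sends each class to an independent uniform bucket.
The merge is dense if $B\ge s$ and sparse otherwise.

\subsection{Proof of optimality and running time}

We first show that each target is close to a greedy solution, which lets us define its load.
Lemmas~\ref{lem:modulus} and~\ref{lem:exchange} then provide exchanges that justify the labeling.

\begin{lemma}\label{lem:prox}
Each target $x$ has an index $p\le P$ for which $E=\{i:x_i\ne b^p_i\}$ has at most $3h$ classes.
\end{lemma}
\begin{proof}
Let $A=\{i:x_i\le h\}$.
At most $h$ classes lie outside $A$.
In the complete list of steps, take the least $p$ with $b^p(A)\ge x(A)$.
It exists because the last hull vertex of a class has its largest weight not exceeding $h$.
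Then $b^p(A)<x(A)+h$.
Also $b^p_i<x_i$ outside $A$, so $b^p(V)\le T+h\le2T$ and $p\le P$.

If $p=0$, then $x$ and $b^p$ both vanish on $A$ and we are done.
Otherwise let $\lambda$ be the slope of step $p$.
For every $i$, the weight $b^p_i$ minimizes $f_i(k)-\lambda k$ over $k\le h$.
Consider the nonzero differences $x_i-b^p_i$ with $i\in A$.
No nonempty collection of them sums to zero.
Indeed, resetting its classes to $b^p$ would preserve the weight and not increase the cost, contrary to uniqueness.

The differences lie in $[-h,h]$, and their sum lies in $(-h,0]$.
Order them by taking a positive one when the running sum is at most zero, and a negative one otherwise.
If the required sign runs out, append the rest; the sum then moves monotonically to its final value.
All partial sums lie in $(-h,h]$, and they are distinct.
Hence there are fewer than $2h$ differences.
\end{proof}

Fix such $p$ and $E$ for each target.
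Let $\nu^B_i$ count the steps of class $i$ in piece $j_B(p)$.
Define
\begin{equation}\label{eq:rload}
\ell_i=x_i+u_i+s\,\mathbf 1_{i\in E}+\frac T\Lambda\sum_B\nu^B_i ,
\end{equation}
where $B$ ranges over the at most $L$ powers of $g$ in $[1,s)$.
Summed over $i$, the four terms are at most $T$, $2T$, $3hs\le6T$ and $2LT$.
Thus~\eqref{eq:load} holds.

\begin{lemma}\label{lem:modulus}
For $j<J$, the steps of piece $j$ have at least $16L^2h$ distinct owners, and $a_j\le B$.
\end{lemma}
\begin{proof}
Each owner contributes length at most $B$, so there are at least $\Lambda/B\ge16L^2h$ owners.
Suppose $a_j>B$.
Choose almost divisors one at a time so that each increases, and hence at least doubles, their least common multiple.
After at most $L$ choices it exceeds $B$.
At most $8L^2h$ owners are exceptions to one of these divisors.
Some step length is therefore divisible by all of them, although it lies in $[1,B]$.
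This is a contradiction.
\end{proof}

The next proof uses the sunflower lemma~\cite{er}: every family of more than $r!\,(k-1)^r$ sets of size $r$ contains $k$ sets whose pairwise intersections are all equal.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $j<J$ and $p\le P$, and let $X$ be a set of at most $5h$ classes.
Let $D$ be a multiple of $a_j$ with $LB^2\le D\le\Lambda/2$.
Changing $b^p$ only on owners of piece $j$ outside $X$, we can do the following.
\begin{itemize}
\item[(i)] If the piece lies within the first $p$ steps and its slopes are at least $\lambda$, lower the weight by exactly $D$ with a cost change of at most $-\lambda D$.
\item[(ii)] If the piece lies after the first $p$ steps and its slopes are at most $\lambda$, raise the weight by exactly $D$ with a cost change of at most $\lambda D$.
\end{itemize}
\end{lemma}
\begin{proof}
Allow each owner $i\notin X$ to stay at $b^p_i$ or to go to an endpoint of one of its steps in the piece.
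In case~(i) this undoes only steps of slope at least $\lambda$.
In case~(ii) it adds only steps of slope at most $\lambda$.
So the cost bounds hold automatically, and it remains to attain the amount $D$.

Let $A_i\subseteq\{0,\dots,B\}$ be the set of amounts by which $i$ can move, and let $e_i=\max A_i$.
Then $0\in A_i$, and $e_i$ is at least the total length of the steps of $i$ in the piece.
The length of each such step is a difference of two members of $A_i$.
We show that $D\in\sum_iA_i$ by dividing these owners into three parts.

\emph{Equal sums.}
By Lemma~\ref{lem:modulus}, we can take $4L^2B$ owners outside $X$.
They have at least $(4LB)^L$ subsets of size $L$, each with an $e$-sum in $[1,LB]$.
Since $2^L\ge T>LB$, more than $L!\,(2B)^L$ of the subsets have the same sum.
Apply the sunflower lemma and remove the common intersection.
This leaves $2B$ disjoint nonempty sets, the petals, all with the same $e$-sum $m\in[1,LB]$.
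Reserve their at most $2LB$ classes.

\emph{Residues.}
Start with $\Sigma=\{0\}\subseteq\mathbb Z_m$.
While an unreserved owner $i\notin X$ has some $e\in A_i$ with $\Sigma+e\ne\Sigma$, reserve $i$ and replace $\Sigma$ by $\Sigma\cup(\Sigma+e)$.
Each round enlarges $\Sigma$, so at most $m-1$ classes are reserved.
They realize every residue in $\Sigma$ by an amount in $[0,mB]$.

\emph{Remaining owners.}
Let $I$ be the set of unreserved owners outside $X$.
It omits at most $5h+3LB\le8Lh$ owners of the piece.
Consequently $e(I)\ge\Lambda-8LhB\ge\Lambda/2$.
Also, the greatest common divisor of the lengths of the steps of $I$ in the piece is an almost divisor, so it divides $D$.

The integers $k$ with $\Sigma+k=\Sigma$ form a group.
This group contains $A_i$ for all $i\in I$, because the loop has stopped.
It therefore contains those step lengths, their greatest common divisor, and $D$.

We have $0\le D-mB\le e(I)$.
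Adding the amounts $e_i$ for $i\in I$ one by one, we reach a sum $\sigma$ with
\[
mB\le D-\sigma<mB+B .
\]
The number $D-\sigma$ lies in the group.
Since $0\in\Sigma$, its residue lies in $\Sigma$.
Realize this residue by an amount $\sigma'\in[0,mB]$.
Then $D-\sigma-\sigma'$ is a nonnegative multiple of $m$ below $2mB$, and the petals supply it.
\end{proof}

\begin{lemma}\label{lem:label}
Algorithm~\ref{alg:label} takes $\Ot(1+|G|+B^2\theta^2)$ time and gives at most that many labels.
Suppose that a target $x$ is $B$-light on $W$ and that $G$ is a table for $W'\subseteq W$ that captures it.
Then $x(W')$ receives the label $j_B(p)$.
\end{lemma}
\begin{proof}
Consider one call and put $a=a_ja_{j+1}\le B^2$.
There are at most $a(2T/\Lambda+1)\le3a\theta$ groups.
A weight is passed to both children only if $|z-z^\circ|<LB^2$.
This holds for at most $2LB^2/a+1$ weights per group, so a call duplicates $O(LB^2\theta)$ weights.
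There are at most $J\le3\theta$ calls.
Each of the $O(L)$ levels thus handles at most $|G|+O(LB^2\theta^2)$ weights, which proves the first claim.

For the second, let $z=x(W')$ and $j^*=j_B(p)$.
Let $X$ consist of $E$ and the classes $i\in W'$ with $u_i>0$.
By lightness and~\eqref{eq:rload}, there are at most $B+1$ classes of the latter kind, so $|X|\le5h$.
Any owner of a piece that is outside $X$ lies outside $W'$ and has $x_i=b^p_i$.

Consider a call with $z\in S$ and $l\le j^*\le r$ that does not give the label $j^*$.
We show that it passes $z$ to the child whose interval contains $j^*$.

Suppose $j^*\ge j+2$ but $D=z^\circ-z\ge LB^2$.
The grouping ensures that $D<\Lambda/2$ and $a_{j+1}\mid D$.
Replace $x$ on $W'$ by the assignment behind $G(z^\circ)$.
This adds weight $D$ and changes the cost by at most $G(z^\circ)-G(z)\le\lambda_jD$.
Piece $j+1$ lies within the first $p$ steps and has slopes at least $\lambda_j$.
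Lemma~\ref{lem:exchange}(i) therefore removes weight $D$ outside $W'$ with a cost change of at most $-\lambda_jD$.
We obtain a different assignment of the same weight and no larger cost, contrary to uniqueness.

Suppose instead $j^*\le j-1$ but $D=z-z^\circ\ge LB^2$.
Now the replacement removes weight $D$ with a cost change of at most $-\lambda_jD$.
Piece $j$ lies after the first $p$ steps, so Lemma~\ref{lem:exchange}(ii) restores the weight with a cost change of at most $\lambda_jD$.
This gives the same contradiction.
\end{proof}

\begin{lemma}\label{lem:sparse}
The sparse merge is valid for $1\le B<s$.
\end{lemma}
\begin{proof}
A prefix of the listed steps puts each narrow class of $W\setminus W'$ at a hull vertex and leaves the others at zero.
So each recorded pair comes from an assignment on $W$.

Let $x$ satisfy~(a) and~(b), and take a class of maximum load in $W$ as exempt.
By~(b), some cell $W'$ contains this class and has a table that captures $x$.
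The load on $W\setminus W'$ is at most $B<s$.
By~\eqref{eq:rload}, its classes are narrow, lie outside $E$, and together own at most $B\Lambda/T$ steps in piece $j_B(p)$.
Hence $x$ equals $b^p$ on $W\setminus W'$, and this is one of the prefixes tried for the label $j_B(p)$.
By Lemma~\ref{lem:label}, $x(W')$ has that label.
The output therefore captures $x$.
\end{proof}

\begin{theorem}\label{thm:rand}
Let $\rho$ be a convolution exponent and fix $\eps>0$.
There is a randomized algorithm that computes $Z$, and an optimal assignment for any one chosen finite entry, in time
\[
\Ot\Big(N+T^{\frac32+\frac1{6-2\rho}+\eps}\Big).
\]
Every finite value it reports is attained, and its whole output is correct with probability at least $1-1/(N+T)$.
In particular, \theMC{} and the Minimal Cost FL Schedule problem can be solved in randomized time $\Ot(N+T^{1.929})$.
\end{theorem}
\begin{proof}
\emph{Correctness.}
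Fix a perturbation with unique optima.
This fixes the targets and their loads.
Condition on the set $W$ of a call, and let $x$ be $B$-light on it.
Put $v_i=\min\{1,\ell_iK/B\}$.
By~\eqref{eq:trunc}, each bucket $Q$ satisfies
\[
\mathbb E\,2^{v(Q)}\le\prod_{i\in W}(1+v_i/K)\le e^2 .
\]
So $v(Q)>c$ has probability at most $e^2T^{-5}$.
There are at most $T^4$ triples of a possible call, a bucket and a target.
Thus all partitions are balanced with probability at least $3/4$.
Lemmas~\ref{lem:dense} and~\ref{lem:sparse} and Theorem~\ref{thm:scheme} now show that one run succeeds with probability at least $1/2$.

Even a failed run returns a table.
We make $\lceil\log_2(N+T)\rceil$ independent runs, using the original values of $N$ and $T$, and keep the entrywise best original costs.

\emph{Running time.}
Here $\Gamma=\Ot(1)$ and $B_0=\Ot(gT)$.
Preprocessing takes $\Ot(N+Ts)$ time.
Partitions and leaf tables take $\Ot(N+g^2T)$ time.
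By~\eqref{eq:dense}, the dense merges take $\Ot(g^2T^2s^{\rho-2})$ time.

Consider all sparse merges at one budget $B$.
They have $\Ot(g^2T/B)$ cells in total.
Let $M_B$ be the total number of finite entries in the tables of these cells.
Building the lists of steps takes $\Ot(g^2T)$ time, since there are at most $2T$ steps and each is scanned for $\Ot(g)$ cells.
Each prefix is located by binary search.
As $B\Lambda/T=\Ot(B/\theta)$, Lemma~\ref{lem:label} bounds the remaining work, and the total size of the output tables, by
\begin{equation}\label{eq:sparse}
\Ot\Big(\big(M_B+g^2(T/B)B^2\theta^2\big)(1+B/\theta)\Big).
\end{equation}

If $B\ge\theta$, use $M_B=\Ot(g^2T^2/B)$ and $B^2\theta^2\le T$.
Then~\eqref{eq:sparse} is $\Ot(g^2T^2/\theta)$.
If $B<\theta$, it is $\Ot(M_B+g^2T\theta^3)$, and $T\theta^3\le T^2/\theta$ because $\theta\le T^{1/4}$.
There are only constantly many budgets.
Induction from the leaves therefore bounds all sparse merges by
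\[
\Ot(N+g^2T^2/\theta)=\Ot(N+g^2T^{3/2}s).
\]

By the choice of $s$, both $T^{3/2}s$ and $T^2s^{\rho-2}$ are $O(T^{3/2+1/(6-2\rho)})$.
Taking $\eta\le\eps/2$ gives the stated time, which also covers following the pointers of one entry.
For $\rho=1.834$, we have $3/2+1/(6-2\rho)<1.9289$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

\begin{table*}[t]
\centering
\caption{Running times when a class may span the whole capacity, that is, $w=\Theta(T)$. Numerical exponents use $\rho=1.834$.}\label{tab:all}
\begin{tabular}{lll}
\toprule
Algorithm & Time & Type\\
\midrule
Dynamic program~\cite{pilla} & $O(NT)$, at most $O(nT^2)$ & deterministic\\
One fast convolution per class & $\Ot(N+nT^{1.834})$ & deterministic\\
Vaughn~\cite{vaughn} & $\Ot(N+T^2\min\{n,T\})$ & randomized\\
\midrule
Theorem~\ref{thm:det}, real costs & $O(N+T^{2+\eps})$ & deterministic\\
Theorem~\ref{thm:det} & $\Ot(N+T^{1.834+\eps}\min\{n,T\}^{0.166})$ & deterministic\\
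Theorem~\ref{thm:rand} & $\Ot(N+T^{1.929})$ & randomized\\
\bottomrule
\end{tabular}
\end{table*}

Table~\ref{tab:all} places our bounds next to the earlier ones.
For FL scheduling with arbitrary cost functions, the worst case drops from $O(nT^2)$ to $\Ot(nT+T^{1.929})$ for integer costs.
The first term is the size of the cost tables, up to logarithmic factors.

With two classes, $Z$ is an arbitrary convolution.
Theorem~\ref{thm:det} is therefore tight up to a factor $T^\eps$, relative to convolution, when $n=T^{o(1)}$.
Theorem~\ref{thm:rand} shows that any truly subquadratic convolution algorithm yields a truly subquadratic capacity term for all $n$.

Our results concern the capacity $T$ and are asymptotic; we make no claim about practical speed.
We have not reached $\Ot(N+T^{\rho+\eps})$ for all $n$, and the deterministic bound is truly subquadratic only when $n\le T^{1-\Omega(1)}$.
Closing these two gaps is a natural next step, as is replacing $T$ by $w$ in Theorem~\ref{thm:rand} when only one capacity is requested.

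\end{document}
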